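# Spectral Directed Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Directed regression guides decisions with a convex combination of the coefficients from ordinary least squares and empirical optimization. Kao, Van Roy, and Yan proved that such a combination is optimal when each future input repeats a training input. We treat new inputs, allowing any number of response variables and a number of hidden factors proportional to the sample size. We determine the asymptotic minimax regret, including its constant, and show that it is attained by *spectral directed regression*, which filters the residual matrix before forming the combination. In this proportional regime, unfiltered directed regression is optimal exactly when the ratio of responses to samples vanishes. Otherwise filtering improves on it, by a factor that can be arbitrarily large, and the filter can be tuned from the data.

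## 1 Introduction

When a regression model omits relevant features, the coefficients that predict best need not yield the best decisions. Ordinary least squares (OLS) ignores the decision objective and is biased for the best coefficients. Empirical optimization (EO) minimizes decision loss on the training data and has greater variance.

Kao, Van Roy, and Yan [10] proposed directed regression (DR), a convex combination of the two. Their main theorem states that, in a Gaussian model, DR is optimal even among algorithms that see the missing features. The optimal weight on EO is

$$\lambda=\frac{1}{1+\sigma_w^2/(N\sigma_\epsilon^2)},\tag{1}$$

where $N$ is the sample size, $\sigma_w^2$ is the noise variance, and $\sigma_\epsilon^2$ is the variance of a missing coefficient.

That theorem is in-sample, since the future input is drawn from the training inputs. The missing features are also orthonormalized on the training set, which requires the number $Q$ of underlying factors to be at most $N$.

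In this paper we remove both restrictions. Missing features then have chance correlations with observed ones, which act as extra noise. Because this noise is shared across the $M$ response variables, part of it can be filtered out.

Our main theorem states that a convex combination of OLS and EO, computed from filtered responses, is asymptotically minimax among all algorithms. Its weight is (1) with $\sigma_w^2$ replaced by an effective variance $v_*$. We identify $v_*$ for all limits of $M/N$ and all finite limits of $Q/N$. This determines exactly when each conclusion of [10] carries over to new inputs.

## 2 Linear Regression for Decision-Making

We use the decision problem of [10]. Each of $N$ training samples consists of feature vectors $x_1^{(n)},\dots,x_K^{(n)}\in\Re^M$ and a response $y^{(n)}\in\Re^M$. After training, we see new features $x$, choose $u\in\Re^L$, and pay

$$\ell(u,y)=u^\top G_1u+u^\top G_2y.$$

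The matrices are known, and $G_1$ is symmetric positive definite. Coefficients $r\in\Re^K$ give the forecast $xr=\sum_kr_kx_k$ and the decision $u_r(x)=-\frac12G_1^{-1}G_2xr$. With $\Gamma=\frac14G_2^\top G_1^{-1}G_2$,

$$\ell(u_r(x),y)=(xr-y)^\top\Gamma(xr-y)-y^\top\Gamma y.\tag{2}$$

**Example 1.** *A supplier commits quantities to $M$ markets at quadratic cost before prices are known. It forecasts prices from $K$ indicators per market. Prices also respond to many unrecorded factors, and each factor affects many markets. The forecast errors in one market therefore carry information about those in the others.*

## 3 Algorithms

Let $Y,X_1,\dots,X_K\in\Re^{M\times N}$ have the training responses and features as columns, and write $Xr=\sum_kr_kX_k$. Matrix norms are Frobenius unless marked otherwise. By (2), OLS and EO are

$$r^{\rm OLS}(Y)=\operatorname*{argmin}_r\|Y-Xr\|^2,\qquad r^{\rm EO}(Y)=\operatorname*{argmin}_r\|\Gamma^{1/2}(Y-Xr)\|^2.$$

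Spectral directed regression (SDR) takes a polynomial $p$ and a weight $\lambda\in[0,1]$.

1. Compute the residual matrix $R=Y-Xr^{\rm OLS}(Y)$.
2. Form the filtered responses $\tilde Y=Xr^{\rm OLS}(Y)+R\,p\big(R^\top R/(M+N)\big)$.
3. Return $r^{\rm SDR}=(1-\lambda)r^{\rm OLS}(\tilde Y)+\lambda r^{\rm EO}(\tilde Y)$.

The algorithm uses only observed data. The constant filter $p=1$ gives DR.

Work since [10] has blended prediction and decision losses [15], and has compared the two approaches in fixed dimension under fixed [6] and local [12] misspecification. Bonhomme and Weidner [1] derive optimal corrections under local misspecification. Kline [11] allows a number of random specification errors that is $o(\sqrt N)$. In our model there are $MQ$ such errors, $Q$ may exceed $N$, and they may account for a fixed share of the response variance.

Several ingredients of SDR have earlier sources. Reweighting by residual covariances goes back to Zellner [22], and shrinkage of singular values to Efron and Morris [5]. Ledoit and Péché [13] found the optimal nonlinear shrinkage of covariance matrices. Polynomial filters are used in multiuser detection [8], matrix denoising [17], and regression [16]. Our Lemma 2 concerns a rank-one signal in rotationally invariant noise, a class of problems studied in [2]. We prove the case we need directly.

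## 4 Computational Results

The table evaluates the limiting formulas proved in Section 5. It does not report simulations. We take $Q/N=1/2$, $N\sigma_\epsilon^2=2$, and $\sigma_w^2=0.1$, with the constants $\alpha$ and $\beta$ of Section 5.1 equal to one.

| Algorithm | $\lambda$ | $N\times$ regret |
|---|---|---|
| OLS | 0 | 3.10 |
| EO | 1 | 2.20 |
| DR with weight (1) | 0.95 | 2.10 |
| DR with its best fixed weight | 0.65 | 1.81 |
| SDR, degree one, $M/N=1$ | 0.70 | 1.45 |
| SDR, degree one, $M/N=4$ | 0.76 | 1.12 |
| SDR, optimal filters, $M/N\to\infty$ | 0.92 | 0.35 |

The first four rows do not depend on $M/N$. Filtering is what turns additional responses into lower regret.

## 5 Theoretical Analysis

### 5.1 Model

Fix arbitrary matrices $C_1,\dots,C_K\in\Re^{M\times Q}$ and coefficients $r^*\in\Re^K$. Data are generated by the following independent draws.

1. Draw $W\in\Re^{M\times Q}$ with i.i.d. $\mathcal N(0,\sigma_\epsilon^2)$ entries.
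2. For each $n$, draw $\phi^{(n)}\sim\mathcal N(0,I_Q)$ and $w^{(n)}\sim\mathcal N(0,\sigma_w^2I_M)$, and set
$$x_k^{(n)}=C_k\phi^{(n)},\qquad y^{(n)}=\sum_kr_k^*x_k^{(n)}+W\phi^{(n)}+w^{(n)}.$$
3. Generate the future pair in the same way, from the same $W$ and a new $(\phi,w)$.

The term $W\phi$ represents the missing features. As in [10], their coefficients are i.i.d. Gaussian in a basis that is orthonormal under the law of the future input. The part of $W$ in the span of the $C_k$ only shifts $r^*$.

Write $Cr=\sum_kr_kC_k$, and let $C^*$ be the adjoint map. For $j=0,1,2$, let $H_j=C^*\Gamma^jC$, whose entries are $\operatorname{tr}(C_k^\top\Gamma^jC_l)$. We always assume that $H_1$ is invertible. By (2), the best coefficients given $(r^*,W)$ are $r^O=r^*+H_1^{-1}C^*\Gamma W$. The expected excess loss of an estimate $\hat r$ over $r^O$ is its *regret*,

$$\mathrm{Reg}(\hat r)=\mathrm E\,\|H_1^{1/2}(\hat r-r^O)\|^2,$$

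where the expectation includes $W$. The features and the objective enter our formulas through

$$\alpha=\operatorname{tr}(H_1H_0^{-1})>0,\qquad\beta=\operatorname{tr}(H_1^{-1}H_2)-\alpha\ge0.$$

Let $q\le\min(MK,Q)$ be the dimension of the span of all rows of all the $C_k$.

We let $N\to\infty$ with $\sigma_w>0$ fixed. All other parameters may vary with $N$, subject to

$$t_N:=N\sigma_\epsilon^2\to t\in(0,\infty),\quad\frac QN\to\gamma\in[0,\infty),\quad\frac MN\to\mu\in[0,\infty],\quad\frac{K^3}N\to0.$$

The first condition is the scaling under which (1) stays away from zero and one.

Let $\Phi$ and $Z$ have columns $\phi^{(n)}$ and $w^{(n)}$, and put

$$Y_0=W\Phi+Z,\qquad U_p=\frac1NY_0\,p\Big(\frac{Y_0^\top Y_0}{M+N}\Big)\Phi^\top,$$

$$b(p)=\lim\frac{N\,\mathrm E\langle U_p,W\rangle}{MQ\,t_N},\qquad c(p)=\lim\frac{N\,\mathrm E\|U_p\|^2}{MQ}.$$

These limits are linear and quadratic in $p$, respectively. Their coefficients are polynomials in $t$, $\gamma$, $\sigma_w^2$, and $\lim M/(M+N)$, computable by Wick's formula (see the Appendix).

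Call $p$ *calibrated* if $b(p)=1$, and define its *effective variance* as $v(p)=c(p)-t$. Let

$$v_*=\inf\{v(p):p\text{ calibrated}\}.$$

The filter $p=1$ is calibrated, with effective variance $v_0=\sigma_w^2+\gamma t$. Finally, put

$$m(v)=\frac{tv}{t+v},\qquad\rho(v)=\frac{\alpha v+\beta\,m(v)}N.$$

### 5.2 Optimal Solutions

We first evaluate SDR. The result covers OLS, EO, and DR as special cases.

**Theorem 1.** *For every calibrated $p$ and every $\lambda\in[0,1]$, uniformly in $C$, $\Gamma$, and $r^*$,*

$$N\,\mathrm{Reg}(r^{\rm SDR})=\alpha v(p)+\beta\big[\lambda^2v(p)+(1-\lambda)^2t\big]+o(\alpha+\beta).$$

The best weight is $t/(t+v(p))$, which gives regret $(1+o(1))\rho(v(p))$. Our main theorem shows that no algorithm improves on the best filters.

**Theorem 2.** *(a) There are filters $p_N$, independent of $C$, $\Gamma$, and $r^*$, for which SDR with weight*

$$\lambda=\frac1{1+v_*/t}$$

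*has regret $(1+o(1))\rho(v_*)$, uniformly in $C$, $\Gamma$, and $r^*$.*

*(b) For every sequence of instances with $q=o(N)$, every algorithm satisfies*

$$\sup_{r^*}\mathrm{Reg}(\hat r)\ge(1-o(1))\rho(v_*),$$

*even if it is randomized and knows $C$, $Q$, $\sigma_\epsilon$, and $\sigma_w$.*

*(c) For every sequence of objectives $\Gamma$,*

$$\inf_{\hat r}\ \sup_{C,\,r^*}\ \frac{\mathrm{Reg}(\hat r)}{\rho(v_*)}\longrightarrow1.$$

Part (b) is proved for the average over a Gaussian prior on $r^*$, so it is also a statement of Bayes optimality. It applies to every $C$ when $MK=o(N)$.

The next theorem identifies $v_*$. Let $v_\infty$ be the unique positive solution of $v=\sigma_w^2+\gamma\,m(v)$.

For $\gamma>0$ and $0<\mu<\infty$, let $\Psi=WW^\top+\sigma_w^2I$ and $S=Y_0Y_0^\top/N$. Let $F$ be the limiting eigenvalue distribution of $S$. Define the bounded function $\delta$ by requiring that $M^{-1}\operatorname{tr}(\Psi k(S))\to\int k\delta\,dF$ for all polynomials $k$. This is the shrinkage function of [13].

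**Theorem 3.** *(a) We have $v_\infty\le v_*\le v_0$. If $\gamma=0$, all three equal $\sigma_w^2$. If $\gamma>0$, then*

$$v_*=v_0\iff\mu=0,\qquad\qquad v_*=v_\infty\iff\mu=\infty.$$

*(b) If $\gamma>0$ and $0<\mu<\infty$, then*

$$\frac1{t+v_*}=\int\frac{dF(s)}{t+\delta(s)}.$$

*The best filter of degree one has effective variance*

$$v_0-\frac{\mu\gamma^2t^4}{(t+v_0)\big(v_0^2+(1+\mu)\gamma t^2\big)}.\tag{3}$$

*(c) Suppose an algorithm also sees $\Phi$, and hence the missing features. Then, for every $C$, the least attainable value of $\sup_{r^*}\mathrm{Reg}$ is $(1+o(1))\rho(v_\infty)$.*

Whenever filtering helps, it can be tuned without knowing $Q$, $\sigma_\epsilon$, or $\sigma_w$. Put $s_j=N^{-1}\operatorname{tr}\big((R^\top R/M)^j\big)$ and

$$a_1=s_1,\qquad a_2=s_2-\tfrac NMa_1^2,\qquad a_3=s_3-3\tfrac NMa_1a_2-\big(\tfrac NM\big)^2a_1^3,$$

$$\hat t=\frac{a_3-3a_1a_2+2a_1^3}{a_2-a_1^2},\qquad\hat\gamma=\frac{a_2-a_1^2}{\hat t^{\,2}},\qquad\hat\sigma_w^2=a_1-\hat\gamma\hat t.$$

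Given a degree $d$, clip these three estimates to $[1/d,d]$. Substitute them and $M/(M+N)$ into $b$ and $c$ to obtain $\hat b$ and $\hat c$. Let $\hat p$ minimize $\hat c(p)+|p|^2/d$ subject to $\hat b(p)=1$ and $\deg p\le d$, where $|p|$ is the Euclidean norm of the coefficients. Set $\hat\lambda=\hat t/\hat c(\hat p)$, and let $\hat r_d$ be the output of SDR with $(\hat p,\hat\lambda)$.

**Theorem 4.** *If $\gamma>0$ and $0<\mu\le\infty$, then*

$$\lim_{d\to\infty}\ \limsup_{N\to\infty}\ \sup_{C,\Gamma,r^*}\ \Big|\frac{\mathrm{Reg}(\hat r_d)}{\rho(v_*)}-1\Big|=0.$$

### 5.3 Interpretation

To first order, SDR acts as though it observed $Cr^*+W$ with white noise of variance $v(p)/N$. Without a filter, that noise is

$$W(\Phi\Phi^\top/N-I)+Z\Phi^\top/N.$$

In-sample evaluation eliminates the first term. On new inputs it contributes $\gamma t$ to the effective variance. The extremes $v_0$ and $v_\infty$ are the effective noise levels of the matched filter and the linear minimum mean square error receiver in multiuser detection [21]. That receiver needs $\Phi$, whereas SDR learns what it can from the residuals.

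If $\gamma=0$, all conclusions of [10] hold asymptotically on new inputs. If $\gamma>0$, the optimal weight is smaller than (1), and there are three regimes.

- For $\mu=0$, DR is minimax once $\sigma_w^2$ in (1) is replaced by $\sigma_w^2+Q\sigma_\epsilon^2$. Seeing the missing features would reduce its regret.
- For $0<\mu<\infty$, SDR strictly improves on every fixed-weight DR rule, for all features and objectives. Seeing the missing features would still help.
- For $\mu=\infty$, SDR matches the best algorithm that sees the missing features, for every $C$.

For $\gamma,\mu>0$, a data-dependent weight cannot make DR minimax for all objectives, since OLS and EO coincide when $\Gamma=I$. The gain from filtering is also unbounded. If $\mu=\infty$ and $0<\gamma<1$, then $v_*\le\sigma_w^2/(1-\gamma)$ while $v_0\ge\gamma t$. Hence $\rho(v_0)/\rho(v_*)\to\infty$ as $\sigma_w\to0$.

## 6 Extensions

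The in-sample identity of [10] is exact at finite $N$, whereas our results are asymptotic. Explicit error bounds would indicate how quickly the degree of the filter may grow.

The condition $K^3=o(N)$ makes the error in the $K\times K$ Gram matrices negligible. Larger feature sets and non-Gaussian factors remain to be treated.

Theorem 2(b) concerns features that reveal few of the factors. If $q=Q$ and $C$ is known, the features determine $\Phi$ and Theorem 3(c) applies. We leave open the optimal regret for a known $C$ of intermediate rank.

## Appendix

For random quantities, $O(\cdot)$ and $o(\cdot)$ refer to the $L^\tau$ norm for every fixed $\tau<\infty$. Constants do not depend on $C$, $\Gamma$, or $r^*$. We use the following standard facts.

**(G1)** Let $G$ be an $n\times k$ standard Gaussian matrix with $k\le n$. With probability at least $1-2e^{-x^2/2}$, its singular values lie within $\sqrt k+x$ of $\sqrt n$ [4]. Hence $\|G^\top G/n-I\|_{\rm op}=O(\sqrt{k/n})$. If $k\le n/2$ and $n\to\infty$, then $\|(G^\top G/n)^{-1}\|_{\rm op}=O(1)$ [3].

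**(G2)** A polynomial $f$ in independent standard Gaussians satisfies $\operatorname{Var}f\le\mathrm E\|\nabla f\|^2$. Its $L^\tau$ norms are comparable, with constants depending only on $\tau$ and the degree [9]. Together with Wick's formula, this implies that normalized traces of words in independent normalized Gaussian matrices of proportional dimensions equal constants plus $o(1)$.

**(G3)** Consider Gaussian sample covariance matrices whose ratio of dimension to sample size has a limit in $(0,\infty)$. If the population eigenvalue distribution converges, then so does the sample eigenvalue distribution [18], and its limit has no atoms in $(0,\infty)$ [19]. For $x>0$, the quantity $Q^{-1}\operatorname{tr}(\Phi\Phi^\top/N+xI)^{-1}$ tends to the positive solution of the Marchenko–Pastur equation $1/g=x+1/(1+\gamma g)$. For $\gamma=0$, this follows from (G1).

*Existence of $b$ and $c$.* Expand $Y_0=W\Phi+Z$ and apply Wick's formula. The free indices of a pairing are the vertices of a connected graph whose edges are the pairs. They therefore outnumber the pairs by at most one. After normalization, each term is a monomial in $M/(M+N)$, $N/(M+N)$, $Q/N$, $t_N$, $\sigma_w^2$, and $1/N$, so it converges. For $p=1$, we have $\mathrm E[U_1\mid W]=W$ and $N\mathrm E\|U_1-W\|^2/(MQ)=\sigma_w^2+t_N(Q+1)/N$.

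*Symmetry.* For orthogonal $O_1,O_2$, the map $(W,\Phi,Z)\mapsto(O_1WO_2^\top,O_2\Phi,O_1Z)$ preserves the joint law and sends $U_p$ to $O_1U_pO_2^\top$. An operator on $\Re^{M\times Q}$ that commutes with all signed row and column permutations is scalar. Thus the second-moment and cross-moment operators of $U_p$ and $W$ are scalar. By (G2), $\|\mathcal BU_p\|=O(\|\mathcal B\|/\sqrt N)$ for every deterministic linear map $\mathcal B$.

For $j=0,1$, let $\hat H_j$ have entries $N^{-1}\operatorname{tr}(X_k^\top\Gamma^jX_l)$, and put $\bar H_j=H_j^{-1/2}\hat H_jH_j^{-1/2}$.

**Lemma 1.** $\kappa:=\max_{j=0,1}\|\bar H_j^{-1}-I\|_{\rm op}=O(K/\sqrt N)$.

*Proof.* Summing over the $M$ rows gives $\bar H_j=\sum_iB_i\Phi\Phi^\top B_i^\top/N$, where the $B_i\in\Re^{K\times Q}$ are deterministic and the matrices $P_i=B_iB_i^\top$ sum to $I$. Enlarging the probability space if necessary, write $\bar H_j=\sum_iP_i^{1/2}S_iP_i^{1/2}$. Each $S_i$ is a sample covariance of $N$ standard Gaussian vectors in $\Re^K$.

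Let $\psi$ be convex. Jensen's inequality, applied along each eigenvector of $\bar H_j$, gives the trace inequality (see [7])

$$\operatorname{tr}\psi(\bar H_j)\le\sum_i\operatorname{tr}\big(P_i\psi(S_i)\big).$$

Since $\mathrm E\psi(S_i)$ is scalar, $\mathrm E\operatorname{tr}\psi(\bar H_j)\le\mathrm E\operatorname{tr}\psi(S_1)$. For $\tau\ge2$, take $\psi(x)=|x-1|^\tau+(1/x-1)_+^\tau$, which dominates $|1/x-1|^\tau$. By (G1), $\mathrm E\kappa^\tau=O(K(K/N)^{\tau/2})$. $\square$

***Proof of Theorem 1.*** Let $\Pi=CH_0^{-1}C^*$ and $\mathcal A=H_1^{-1/2}C^*\Gamma$. Then

$$\mathcal AC=H_1^{1/2},\qquad\|\mathcal A\Pi\|^2=\alpha,\qquad\|\mathcal A(I-\Pi)\|^2=\beta,\qquad H_1^{1/2}(r^O-r^*)=\mathcal AW.$$

Define $\mathcal A_j=H_1^{1/2}H_j^{-1}C^*\Gamma^j$, so that $\mathcal A_0=\mathcal A\Pi$ and $\mathcal A_1=\mathcal A$. Define $\hat{\mathcal A}_j$ by replacing $H_j^{-1}$ with $\hat H_j^{-1}$. Let $P$ project onto the span of the $C_k$ and $\Gamma C_k$, which has dimension at most $2K$. The identity

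$$\hat{\mathcal A}_j-\mathcal A_j=H_1^{1/2}H_j^{-1/2}(\bar H_j^{-1}-I)H_j^{-1/2}C^*\Gamma^j$$

gives, for every matrix $B$,

$$\|(\hat{\mathcal A}_j-\mathcal A_j)B\|\le\kappa\sqrt{\alpha+\beta}\,\|PB\|.\tag{4}$$

Put $\vartheta=\sqrt{(\alpha+\beta)/N}$ and $\Delta=C(r^{\rm OLS}(Y)-r^*)$. The normal equations give $\Delta=C\hat H_0^{-1}C^*U_1$. Since $\kappa\sqrt K=o(1)$,

$$\|\Delta\|\le(1+\kappa)\|PU_1\|=O(\sqrt{K/N}),\qquad\mathcal A\Delta=\hat{\mathcal A}_0U_1=O(\vartheta).\tag{5}$$

Now let $p$ be any polynomial. Let $\mathcal U(B)$ be $U_p$ with $W$ replaced by $B$, and write $\tilde r_0=r^{\rm OLS}(\tilde Y)$ and $\tilde r_1=r^{\rm EO}(\tilde Y)$. Because $R=(W-\Delta)\Phi+Z$, the normal equations give

$$H_1^{1/2}\big(\tilde r_j-r^{\rm OLS}(Y)\big)=\hat{\mathcal A}_j\,\mathcal U(W-\Delta).$$

To expand $\mathcal U$, set $\theta=\sqrt{N/(M+N)}$. The matrices $\theta W$, $\bar\Phi=\Phi/\sqrt N$, and $\bar Z=Z/\sqrt{M+N}$ have operator norms $O(1)$ and entry variances $O(1/N)$. With $f(A)=Ap(A^\top A)$,

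$$\mathcal U(B)=\theta^{-1}f(\theta B\bar\Phi+\bar Z)\bar\Phi^\top.$$

Since $\theta\le1$, the terms of degree at least two in $\Delta$ contribute $O(K/N)$ to $\mathcal U(W-\Delta)$.

For the linear term, symmetry gives $\mathrm E\,\mathcal U'(W)=b_NI$ for a scalar $b_N$. Gaussian integration by parts gives $\mathrm E\langle U_p,W\rangle=\sigma_\epsilon^2MQ\,b_N$, so $b_N\to b(p)$.

If $\|A\|=\|B\|=1$, then $\langle A,\mathcal U'(W)B\rangle$ is a fixed linear combination of traces. Each trace contains $A$ once, $B$ once, and otherwise only the three normalized Gaussian matrices, possibly transposed. Its gradient in those matrices has norm $O(1)$. By (G2), it deviates from its mean by $O(N^{-1/2})$. Summing over an orthonormal basis of the range of $P$ gives $\|P(\mathcal U'(W)-b_NI)P\|=O(K/\sqrt N)$. Therefore

$$P\,\mathcal U(W-\Delta)=PU_p-b_N\Delta+O(K^{3/2}/N),$$

and the last term is $o(N^{-1/2})$. With (4), (5), and $\mathcal A_j\Delta=\mathcal A\Delta$, this yields

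$$H_1^{1/2}\big(\tilde r_j-r^{\rm OLS}(Y)\big)=\mathcal A_jU_p-b_N\mathcal A\Delta+o(\vartheta)=O(\vartheta).\tag{6}$$

If $p$ is calibrated, then $(1-b_N)\mathcal A\Delta=o(\vartheta)$. Hence

$$H_1^{1/2}(r^{\rm SDR}-r^O)=\mathcal A\Pi(U_p-W)+\mathcal A(I-\Pi)(\lambda U_p-W)+o(\vartheta).$$

By symmetry, the two main terms are orthogonal in $L^2$. The mean square of an entry of $\sqrt N(\lambda U_p-W)$ tends to

$$\lambda^2c(p)-2\lambda t+t=\lambda^2v(p)+(1-\lambda)^2t.$$

Applying this formula to both terms, with $\lambda=1$ in the first, proves the theorem. $\square$

The lower bound rests on the problem of estimating one column of $W$. Let $\omega=\sqrt NWe_1$, and let $\Phi_1$ be the first row of $\Phi$. For random vectors in $\Re^M$, write $\|x\|_\circ^2=\mathrm E\|x\|^2/M$.

**Lemma 2.** *Let $\hat\omega=\mathrm E[\omega\mid Y_0,\Phi_1]$. Then $\|\omega-\hat\omega\|_\circ^2\to m(v_*)$. Moreover, $v_\infty\le v_*\le v_0$, with $v_*=v_0$ if $\mu=0$ and $v_*=v_\infty$ if $\mu=\infty$.*

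*Proof.* The vector $\omega_p=\sqrt NU_pe_1$ is a function of $(Y_0,\Phi_1)$. By symmetry, $\|\omega-\omega_p\|_\circ^2\to c(p)-2tb(p)+t$. Optimizing the scale of $p$ gives

$$\inf_p\ \lim\|\omega-\omega_p\|_\circ^2=m(v_*).\tag{7}$$

Thus $\limsup\|\omega-\hat\omega\|_\circ^2\le m(v_*)$.

Given $Y_0$ and all of $\Phi$, each row of $W$ has covariance $(I/\sigma_\epsilon^2+\Phi\Phi^\top/\sigma_w^2)^{-1}$. By symmetry and (G3),

$$\|\omega-\mathrm E[\omega\mid Y_0,\Phi]\|_\circ^2\to m(v_\infty).\tag{8}$$

It follows that $\liminf\|\omega-\hat\omega\|_\circ^2\ge m(v_\infty)$ and that $v_\infty\le v_*\le v_0$. This settles the case $\gamma=0$, where $v_\infty=v_0$. Assume from now on that $\gamma>0$.

We will twice approximate a bounded continuous function of a random matrix by a polynomial. In both cases, (G1) confines the spectrum to a fixed compact interval outside an event of exponentially small probability. That event is negligible in every moment, so uniform approximation on the interval suffices.

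*The case $\mu=\infty$.* Let $\Omega=\sigma_\epsilon^2\Phi^\top\Phi+\sigma_w^2I$. Then

$$\mathrm E[W\mid Y_0,\Phi]=Y_0(t_N\Omega^{-1})\Phi^\top/N.$$

For any $N\times N$ matrix $B$,

$$\frac N{MQ}\|Y_0B\Phi^\top/N\|^2\le\frac{\|Y_0\|^2}{MQ}\cdot\frac{\|\Phi\|_{\rm op}^2}N\cdot\|B\|_{\rm op}^2,\tag{9}$$

and the first two factors are $O(1)$. Given $\Phi$, the rows of $Y_0$ are i.i.d. $\mathcal N(0,\Omega)$. By (G1), $\|Y_0^\top Y_0/(M+N)-\Omega\|_{\rm op}=o(1)$. Choosing $p(x)$ close to $t/x$ and using (7)–(9) gives $v_*=v_\infty$, which settles this case.

*The case $0<\mu<\infty$.* Rotate the $N$ columns of $Y_0$, $\Phi$, and $Z$ so that $\Phi_1$ becomes $(a\sqrt N,0,\dots,0)$, where $a=\|\Phi_1\|/\sqrt N$. Both $a$ and $1/a$ are $1+o(1)$. The columns of $Y_0$ become

$$z=a\omega+\zeta_1,\quad\zeta_2,\ \dots,\ \zeta_N.$$

Let $W'$ consist of the last $Q-1$ columns of $W$. From here on, take

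$$\Psi=W'W'^\top+\sigma_w^2I,\qquad S=\frac1N\sum_{n\ge2}\zeta_n\zeta_n^\top,\qquad S_+=S+\frac{\zeta_1\zeta_1^\top}N.$$

The new $\Psi$ and $S$ differ from those of Section 5.2 by rank-one matrices of norm $O(1)$, so $F$ and $\delta$ are unchanged. Given $\Psi$, the $\zeta_n$ are i.i.d. $\mathcal N(0,\Psi)$. The three objects $\omega$, $\Phi_1$, and $(\Psi,\zeta_1,\dots,\zeta_N)$ are independent.

*Step 1: removing one column.* For $x\in\{z,\zeta_1\}$, induction gives

$$(S+xx^\top/N)^jx=S^jx+\sum_{i<j}\pi_{ij}S^ix,$$

where each $\pi_{ij}$ is a fixed polynomial in the numbers $x^\top S^lx/N$. Given $(\Psi,S,a)$, the vector $x$ is centered Gaussian with covariance $\Psi+a^2t_NI$ or $\Psi$. By (G2), these numbers equal constants plus $o(1)$.

The limiting relation is triangular with unit diagonal, so it is invertible. Hence every fixed polynomial in $S+xx^\top/N$, applied to $x$, agrees with a fixed polynomial in $S$ of the same degree, applied to $x$, and conversely. The error tends to zero in $\|\cdot\|_\circ$. Since

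$$\omega_p=a\,p\Big(\tfrac N{M+N}(S+zz^\top/N)\Big)z,$$

equation (7) becomes

$$\inf_{k\text{ polynomial}}\ \lim\|\omega-k(S)z\|_\circ^2=m(v_*).\tag{10}$$

*Step 2: the posterior precision is monotone.* Let $\Xi=\mathrm E[\Psi^{-1}\mid\zeta_1,\dots,\zeta_N]$. By Bayes' rule, $\Xi=-\frac2N\nabla\mathcal L(S_+)$, where

$$\mathcal L(B)=\log\mathrm E\big[(\det\Psi)^{-N/2}\exp\big(-\tfrac N2\operatorname{tr}(\Psi^{-1}B)\big)\big].$$

The function $\mathcal L$ is convex and invariant under orthogonal conjugation. We use a standard argument for such functions (see [14]). Invariance under reflections makes $\Xi$ diagonal in every orthonormal eigenbasis of $S_+$, so $\Xi=\xi(S_+)$ for a random function $\xi$. Exchange two eigenvalues $s,s'$ of $S_+$. Monotonicity of the gradient gives

$$(\xi(s)-\xi(s'))(s-s')\le0.$$

We may therefore extend $\xi$ to a nonincreasing function from $\Re$ to $[0,\sigma_w^{-2}]$.

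*Step 3: a deterministic approximation.* Fix $\eta>0$. Let $\nu_N$ place mass $s/M$ at each eigenvalue $s$ of $S_+$. With probability tending to one, it is supported in a fixed interval $[0,\bar s]$. By (G3), it converges weakly in probability to the nonzero atomless measure $\nu(ds)=sF(ds)$.

Let $\xi_d$ be the Bernstein polynomial of degree $d$ for $\xi$ on $[0,\bar s]$. On that interval it also takes values in $[0,\sigma_w^{-2}]$. For $\iota>0$, Chebyshev's inequality gives

$$|\xi_d(s)-\xi(s)|\le\xi(s-\iota)-\xi(s+\iota)+\frac{\bar s^2}{4d\iota^2\sigma_w^2}.$$

Integrating over the level sets of the monotone function $\xi$ gives

$$\int[\xi(s-\iota)-\xi(s+\iota)]\,d\nu_N(s)\le\sigma_w^{-2}\sup_x\nu_N([x-\iota,x+\iota]).$$

Since $\nu$ is atomless, we can fix $\iota$ and then $d$ so that $\|\xi-\xi_d\|_{L^2(\nu_N)}\le\eta$ with probability tending to one.

Now project $\xi$ in $L^2(\nu_N)$ onto the polynomials of degree at most $d$. The Gram matrix of the monomials converges to that under $\nu$, which is invertible. The right sides of the normal equations are

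$$\int s^j\xi\,d\nu_N=\mathrm E\big[M^{-1}\operatorname{tr}(\Psi^{-1}S_+^{j+1})\mid\zeta_1,\dots,\zeta_N\big].$$

Write $S_+=\Psi^{1/2}S_0\Psi^{1/2}$, where $S_0$ is a standard Gaussian sample covariance independent of $\Psi$. The trace equals $\operatorname{tr}(S_0(\Psi S_0)^j)$. By (G2), the right sides converge to constants.

The projection therefore converges in probability to a deterministic polynomial $g$. The squared distance from $\xi$ to $g$ is bounded by a polynomial in $\|S_+\|_{\rm op}$, so it is uniformly integrable. By exchangeability of the $\zeta_n$,

$$\limsup\|(\Xi-g(S_+))\zeta_1\|_\circ^2=\limsup\mathrm E\|\xi-g\|_{L^2(\nu_N)}^2\le\eta^2.$$

Step 1 now gives a polynomial $h$ with $\limsup\|(\Xi-h(S))\zeta_1\|_\circ\le\eta$.

Write $h=h_+-h_-$ for its positive and negative parts. We have $h_+h_-=0$ and

$$\mathrm E\langle h_-(S)\zeta_1,\Xi\zeta_1\rangle=\mathrm E\langle h_-(S)\zeta_1,\Psi^{-1}\zeta_1\rangle=\mathrm E\operatorname{tr}h_-(S)\ge0.$$

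Expanding the square shows that replacing $h$ by $h_+$ does not increase the error. Thus

$$\Xi\zeta_1=h_+(S)\zeta_1+e,\qquad\limsup\|e\|_\circ\le\eta.\tag{11}$$

*Step 4: the posterior mean.* Let $\mathcal F$ denote the data $(\Phi_1,z,\zeta_2,\dots,\zeta_N)$. Given $(\Psi,\Phi_1)$, the centered vector $\omega/t_N-a\Psi^{-1}\zeta_1$ is jointly Gaussian with $(z,\zeta_2,\dots,\zeta_N)$ and uncorrelated with it. Consequently,

$$\hat\omega=t_Na\,\mathrm E[\Psi^{-1}\zeta_1\mid\mathcal F]=t_Na\,\mathrm E[\Xi\zeta_1\mid\mathcal F].$$

The second equality follows by conditioning first on $(\omega,\Phi_1,\zeta_1,\dots,\zeta_N)$. Substituting (11) and $\mathrm E[\zeta_1\mid\mathcal F]=z-a\hat\omega$ gives

$$\big(I+t_Na^2h_+(S)\big)\hat\omega=t_Na\,h_+(S)z+t_Na\,\mathrm E[e\mid\mathcal F].$$

The matrix on the left is at least $I$. Also, $a$ is independent of $e$, and $\mathrm Ea^2=1$. With $k=th_+/(1+th_+)$, we obtain

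$$\limsup\|\hat\omega-k(S)z\|_\circ\le t\eta.$$

The function $k$ is bounded and continuous. Approximating it by polynomials and applying (10) gives $\liminf\|\omega-\hat\omega\|_\circ\ge\sqrt{m(v_*)}-t\eta$. Let $\eta\to0$.

*The case $\mu=0$.* Use the same rotation. By (G1), $\|\Psi-v_0I\|_{\rm op}=o(1)$, so (11) holds with $h=1/v_0$ and $\eta=0$. The identity in Step 4 gives $\|\hat\omega-tz/(t+v_0)\|_\circ\to0$. Hence $\|\omega-\hat\omega\|_\circ^2\to m(v_0)$, and (7) forces $v_*=v_0$. $\square$

***Proof of Theorem 2.*** For (a), take calibrated polynomials whose effective variances tend to $v_*$. Apply Theorem 1 to each, and move along the sequence sufficiently slowly as $N$ grows. Since $v_*\ge\sigma_w^2$, the error $o((\alpha+\beta)/N)$ is $o(\rho(v_*))$.

For (b), rotate $\Re^Q$ so that every $C_k$ vanishes outside its first $q$ columns. Then $C$, $\Pi$, and $\mathcal A$ involve only $\Re^{M\times q}$, whose elements we treat as vectors. Let $W_q$ consist of the first $q$ columns of $W$, and $\Phi_q$ of the first $q$ rows of $\Phi$. Put

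$$D_0=W_q-\mathrm E[W_q\mid Y_0,\Phi_q].$$

By symmetry, $\mathrm ED_0D_0^\top=\varepsilon I$ for some $\varepsilon\le\sigma_\epsilon^2$. Revealing columns $2,\dots,q$ of $W$ can only help in estimating the first column. After their contribution is subtracted from $Y_0$, the problem is that of Lemma 2 with $Q-q+1$ factors. Since $q=o(N)$,

$$\liminf N\varepsilon\ge m(v_*).\tag{12}$$

We account for the unknown $r^*$ by a covariance argument in the spirit of Stam's inequality [20]. Draw $r^*$ independently so that $Cr^*\sim\mathcal N(0,\Pi)$, and set

$$T=Cr^*+W_q,\qquad D=T-C\hat r,\qquad V=Cr^*-\Pi W_q/\sigma_\epsilon^2.$$

The average regret is $\mathrm E\|\mathcal AD\|^2$. We may assume it is finite, so that $D$ is square integrable.

The training data are a function of $(Y_0,\Phi_q,r^*)$. The error $D_0$ has mean zero given these variables and any randomization of the algorithm. Hence $\mathrm EDD_0^\top=\mathrm EW_qD_0^\top=\varepsilon I$.

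The Gaussian vector $V$ is uncorrelated with $T$. It is therefore independent of $T$, $\Phi$, $Z$, and the remaining columns of $W$, taken jointly. These determine the training data, so $\mathrm EDV^\top=0$. Also,

$$\mathrm EVV^\top=(1+\sigma_\epsilon^{-2})\Pi,\qquad\mathrm ED_0V^\top=-\varepsilon\sigma_\epsilon^{-2}\Pi.$$

For $J=D_0/\varepsilon+V$, it follows that

$$\mathrm EDJ^\top=I,\qquad\mathrm EJJ^\top=\varepsilon^{-1}(I-\Pi)+(\varepsilon^{-1}-\sigma_\epsilon^{-2}+1)\Pi.$$

The matrix Cauchy–Schwarz inequality gives $\mathrm EDD^\top\succeq(\mathrm EJJ^\top)^{-1}$. Thus

$$\mathrm E\|\mathcal AD\|^2\ge\beta\varepsilon+\frac\alpha{\varepsilon^{-1}-\sigma_\epsilon^{-2}+1}.\tag{13}$$

The right side increases with $\varepsilon$, and $1/m(v_*)-1/t=1/v_*$. By (12), it is at least $(1-o(1))\rho(v_*)$.

For (c), it suffices to find an instance with $q=o(N)$. If $K\le Q$, take $C_k=xe_k^\top$ for a vector $x$ with $\Gamma x\ne0$, so that $q=K$. If $K>Q$, every instance has $q<K$. $\square$

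***Proof of Theorem 3.*** We begin with (b), in the notation of Lemma 2. The spectrum of $\Psi$ lies in a fixed interval $[\sigma_w^2,\bar s]$ with probability tending to one. The limit of $M^{-1}\operatorname{tr}(\Psi k(S))$ is therefore integration against a measure between $\sigma_w^2F$ and $\bar sF$. This proves that $\delta$ exists and is bounded.

For a polynomial $k$, independence gives

$$\|\omega-k(S)z\|_\circ^2\to\int\big[t-2tk+(t+\delta)k^2\big]\,dF.\tag{14}$$

The minimizer in $L^2(F)$ is $k_*=t/(t+\delta)$, and polynomials are dense in that space. By (10), $m(v_*)=t-t^2\int(t+\delta)^{-1}dF$, which is the stated formula.

The limiting eigenvalue distribution of $\Psi$ has mean $v_0$, variance $\gamma\mu t^2$, and third central moment $\gamma\mu^2t^3$. Denote its raw moments by $\psi_j$. From $\mathrm E[S_+\mid\Psi]=\Psi$ and $\mathrm E[S_+^2\mid\Psi]=(1+1/N)\Psi^2+\Psi\operatorname{tr}\Psi/N$, we get

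$$\int\delta\,dF=\int s\,dF=v_0,\qquad\int s\delta\,dF=\psi_2,$$

$$\int s^2dF=\psi_2+\mu v_0^2,\qquad\int s^2\delta\,dF=\psi_3+\mu v_0\psi_2.$$

The Gram matrix of $(1,s-v_0)$ under $(t+\delta)\,dF$ is therefore

$$\mathcal G=\begin{pmatrix}t+v_0&\gamma\mu t^2\\ \gamma\mu t^2&\mu(t+v_0)\big(v_0^2+(1+\mu)\gamma t^2\big)\end{pmatrix}.$$

The minimum of (14) over degree at most one is $t-t^2(\mathcal G^{-1})_{11}$. Step 1 preserves degrees, so the best effective variance is $1/(\mathcal G^{-1})_{11}-t$. This equals (3).

For (a), Lemma 2 and (3) leave only one claim: $v_*>v_\infty$ when $\gamma>0$ and $0<\mu<\infty$. Let $\phi_n'$ be the last $Q-1$ coordinates of the $n$th rotated column of $\Phi$, and put $\Lambda=N^{-1}\sum_{n\ge2}\zeta_n\phi_n'^\top$. Both $\Lambda$ and $W'$ have operator norm $O(1)$, and $M^{-1}\mathrm E\operatorname{tr}(W'^\top\Lambda)\to\gamma t$.

Choose polynomials $k$ and $g$ within $\eta\le1$ of $k_*$ and $1/k_*$ in $L^2(F)$. Then $\int|kg-1|\,dF=O(\eta)$. The vector $\chi=g(S)\Lambda\phi_1'$ is a function of $(Y_0,\Phi)$. It satisfies $\limsup\|\chi\|_\circ^2\le c_0$ for a constant $c_0$ independent of $\eta$. Since $\zeta_1$ equals $W'\phi_1'$ plus independent noise,

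$$\frac1M\mathrm E\langle\omega-k(S)z,\chi\rangle=-\frac1M\mathrm E\operatorname{tr}\big(W'^\top k(S)g(S)\Lambda\big)=-\gamma t+O(\eta)+o(1).$$

The estimate $k(S)z-(\gamma t/c_0)\chi$ thus has limiting error at most $m(v_*)-\gamma^2t^2/c_0+O(\eta)$. Taking $\eta$ small and using (8) gives $v_\infty<v_*$.

For (c), repeat the derivation of (13) with $Q$ in place of $q$. By (8), $N\varepsilon\to m(v_\infty)$, which gives the lower bound. DR attains it when $\gamma=0$.

When $\gamma>0$, use $Rp(\Omega)$ as the filtered residual in SDR. The corresponding map $\mathcal U(B)=(B\Phi+Z)p(\Omega)\Phi^\top/N$ is affine and has the same symmetry as before. Its derivative is a polynomial in $\bar\Phi$, so the proof of Theorem 1 applies. By (8) and (9), choosing $p(x)$ close to $t/x$ and rescaling to calibrate it brings the effective variance arbitrarily close to $v_\infty$. Conclude as in Theorem 2(a). $\square$

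***Proof of Theorem 4.*** By (5), $\|R-Y_0\|/\sqrt M=\|\Delta\Phi\|/\sqrt M=O(\sqrt{K/M})=o(1)$. Hence the $s_j$ have the same limits as the spectral moments of $Y_0^\top Y_0/M$. This matrix is a sample covariance of $M$ vectors with population covariance $\Omega$.

Let $\bar a_j=\lim N^{-1}\operatorname{tr}\Omega^j$. By Wick's formula and (G2), or by (G1) when $\mu=\infty$,

$$s_1\to\bar a_1,\qquad s_2\to\bar a_2+\frac{\bar a_1^2}\mu,\qquad s_3\to\bar a_3+\frac{3\bar a_1\bar a_2}\mu+\frac{\bar a_1^3}{\mu^2}.$$

Thus $a_j\to\bar a_j$. The limiting eigenvalue distribution of $\Omega$ has mean $\sigma_w^2+\gamma t$, variance $\gamma t^2$, and third central moment $\gamma t^3$. The three parameter estimates are therefore consistent, uniformly in $C$ and $r^*$, once $[1/d,d]$ contains the true values.

For all admissible parameter values, $c$ is positive semidefinite, $b(1)=1$, and $c(p)\ge t\,b(p)^2$. So $\hat p$ is unique, bounded for fixed $d$, and continuous in the estimates, and $\hat\lambda\in[0,1]$. Consequently $(\hat p,\hat\lambda)$ converges in every $L^\tau$ to $(p_d,\,t/(t+v(p_d)))$, where $p_d$ solves the same minimization with the true parameters.

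The vector $H_1^{1/2}(r^{\rm SDR}-r^{\rm OLS}(Y))$ is linear in the coefficients of $(1-\lambda)p$ and $\lambda p$. By (6), applied to monomials, the vectors multiplying these coefficients are $O(\vartheta)$. By Hölder's inequality, replacing $(\hat p,\hat\lambda)$ by its limit changes this vector by $o(\vartheta)$. Theorem 1 then gives $\mathrm{Reg}(\hat r_d)=(1+o(1))\rho(v(p_d))$.

Finally, $v(p_d)\le v(p)+|p|^2/d$ for every calibrated $p$ of degree at most $d$. Hence $v(p_d)\to v_*$. $\square$

## References

[1] S. Bonhomme and M. Weidner. Minimizing sensitivity to model misspecification. *Quantitative Economics*, 13:907–954, 2022.

[2] Q. Chen, R. Skerk, J. Barbier, F. Camilli, J. Ma, and H. Zhang. Information-theoretic limits for rectangular spiked matrix models with rotationally invariant noise. arXiv:2610.16797, 2026.

[3] Z. Chen and J. Dongarra. Condition numbers of Gaussian random matrices. *SIAM Journal on Matrix Analysis and Applications*, 27, 2005.

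[4] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

[5] B. Efron and C. Morris. Empirical Bayes on vector observations: An extension of Stein's method. *Biometrika*, 59, 1972.

[6] A. Elmachtoub, H. Lam, H. Zhang, and Y. Zhao. Estimate-then-optimize versus integrated-estimation-optimization versus sample average approximation: A stochastic dominance perspective. arXiv:2304.06833, 2023.

[7] F. Hansen and G. Pedersen. Jensen's operator inequality. *Bulletin of the London Mathematical Society*, 35, 2003.

[8] M. Honig and W. Xiao. Performance of reduced-rank linear interference suppression. *IEEE Transactions on Information Theory*, 47, 2001.

[9] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[10] Y.-H. Kao, B. Van Roy, and X. Yan. Directed regression. In *Advances in Neural Information Processing Systems 22*, pages 889–897, 2009.

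[11] P. Kline. Repairing locally misspecified GMM: An empirical Bayes approach. arXiv:2608.23925, 2026.

[12] H. Lan, L. Liao, A. Elmachtoub, C. Kroer, H. Lam, and H. Zhang. The bias-variance tradeoff in data-driven optimization: A local misspecification perspective. arXiv:2510.18215, 2025.

[13] O. Ledoit and S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probability Theory and Related Fields*, 151, 2011.

[14] A. Lewis. Convex analysis on the Hermitian matrices. *SIAM Journal on Optimization*, 6, 1996.

[15] G. Loke, Q. Tang, Y. Xiao, and X. Zhang. Decision-driven regularization: A blended model for learning and optimization. *INFORMS Journal on Computing*, 2026.

[16] T. Lu, G. Goodhill, and H. Hu. Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122, 2026.

[17] G. Semerjian. Matrix denoising: Bayes-optimal estimators via low-degree polynomials. arXiv:2402.16719, 2024.

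[18] J. Silverstein. Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *Journal of Multivariate Analysis*, 55, 1995.

[19] J. Silverstein and S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. *Journal of Multivariate Analysis*, 54, 1995.

[20] A. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2, 1959.

[21] D. Tse and S. Hanly. Linear multiuser receivers: Effective interference, effective bandwidth and user capacity. *IEEE Transactions on Information Theory*, 45, 1999.

[22] A. Zellner. An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. *Journal of the American Statistical Association*, 57, 1962.
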